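# Averaged nonstationary value iteration without ergodicity: adaptive control of denumerable Markov systems whose optimality equation has a bounded solution

Claude

*Autonomous unpublished manuscript*

We study the adaptive policy that makes one averaged value-iteration step per stage with the current estimate of an unknown parameter. The costs are bounded, and the optimality equation is assumed to have a bounded solution at the true parameter. No recurrence or mixing condition is imposed. Suppose that, in a uniform Hellinger-type distance, the estimate at stage $n$ has error $O(n^{-\alpha})$ and moves by $O(n^{-\alpha}(s/n)^{\beta})$ in the next $s\le n$ stages, where $0<\alpha\le 1/2$ and $0\le\beta\le 1/2$. We prove that the policy is average-cost optimal for all such models and estimates if and only if $4\alpha+\beta>2$. For smooth models and regular estimators to which every transition contributes information, the loss over $n$ stages is almost surely at most $n^{3/4+o(1)}$, and a sample mean can attain this exponent. With the same sample mean, certainty equivalence can fail to be optimal.

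**Key Words.** Average-cost Markov decision processes, Adaptive policies, Nonstationary value iteration, Krasnosel'skii–Mann iteration, Certainty equivalence.

## 1. Introduction

This paper asks whether value iteration, driven by parameter estimates, can control optimally a Markov system that does not mix. The *nonstationary value-iteration* (NVI) scheme is due to Federgruen and Schweitzer [8], who treated finite models. Acosta-Abreu and Hernández-Lerma [1] used a nonrecursive form of it for the adaptive control of denumerable systems under a scrambling condition. They offered it as an alternative to the "naive feedback controller" of Kurano [13] and Mandl [15], which needs the optimal policy for every parameter value. Later work covered Borel spaces and the recursive form of the scheme [6, 10, 11], as well as Lyapunov stability conditions [5]. These adaptive results all rest on ergodicity or stability conditions, which make the scheme forget its past errors.

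Without such conditions the errors accumulate, and the relative values can diverge. We show that the recursive policy is nevertheless optimal for the usual statistical estimators. We also find exactly which powers of $n$ it needs in the accuracy and the variation of the estimates. In this setting the naive feedback controller and the policy of [1] can both fail, so the advantage of the recursion is not only computational.

**The decision model.** Let $S$ be a denumerable state space, $A(x)$ the set of actions available in state $x$, and $T$ a metric space of parameters. When the parameter is $\theta$, action $a$ in state $x$ costs $c(x,a,\theta)$ and leads to state $y$ with probability $p(y|x,a,\theta)$.

ASSUMPTION 1.1. The costs are bounded, and are scaled so that $|c|\le 1$.

We denote by $X_n$ and $A_n$ the state and action at stage $n$, and by $I_n=(X_0,A_0,\dots,A_{n-1},X_n)$ the history. A policy $D$ chooses $A_n$ on the basis of $I_n$. Its average cost is

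$$J(D,\theta,x)=\liminf_{n\to\infty}\frac1n E_x^{D,\theta}\sum_{t<n}c(X_t,A_t,\theta),\tag{1}$$

and it is *optimal* if it minimizes (1) for every $x$. All our results hold equally with $\limsup$ in (1). For a bounded function $u$ on $S$, with supremum norm $\|u\|$, write

$$P_\theta u(x,a)=\sum_y p(y|x,a,\theta)u(y),\qquad Q_\theta u(x)=\min_{a\in A(x)}\{c(x,a,\theta)+P_\theta u(x,a)\}.$$

**Statement of the problem.** From now on $\theta$ is the true, unknown parameter. Given estimates $\hat\theta_n=\hat\theta_n(I_n)$, consider the recursion

$$w_0=0,\qquad w_{n+1}=\tfrac12 w_n+\tfrac12 Q_{\hat\theta_n}w_n.\tag{2}$$

This is the NVI recursion after Schweitzer's aperiodicity transformation [17]. It has nothing to tune and is never restarted. Following [1], we ask (A) when the minimizing actions in (2) form an optimal policy, and (B) when the increments of (2) determine the optimal cost.

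Theorem 3.5 and Corollary 3.6 answer (A) and (B) affirmatively, given a bounded solution of the optimality equation and estimates as described in section 2. Corollary 3.7 treats regular statistical estimators. Section 4 shows that the exponents in (A) are exact. Section 5 contains the comparison with other policies.

## 2. Preliminaries

ASSUMPTION 2.1. Each $A(x)$ is a nonempty compact metric space, and $c(x,\cdot,\cdot)$ and $p(y|x,\cdot,\cdot)$ are continuous on $A(x)\times T$.

This serves only to provide measurable minimizers [16]. The one structural condition is the following.

ASSUMPTION 2.2. At the true parameter there are a constant $k$ and a bounded function $h$ such that

$$k+h=Q_\theta h.\tag{3}$$

REMARKS 2.3. (a) The scrambling condition of [1] implies Assumption 2.2; see [9]. However, (3) allows periodic chains, several closed classes, and models in which every state is transient under every policy. No solution is required at other parameter values, and the controller needs no bound on $h$.

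(b) Let $\phi(x,a)=c(x,a,\theta)+P_\theta h(x,a)-h(x)-k$ be Mandl's discrepancy function [15]. Then $\min_a\phi(x,a)=0$ for each $x$. Under any policy, the *loss* $R_n:=\sum_{t<n}[c(X_t,A_t,\theta)-k]$ satisfies

$$R_n=\sum_{t<n}\phi(X_t,A_t)+h(X_0)-h(X_n)+\sum_{t<n}[h(X_{t+1})-P_\theta h(X_t,A_t)].\tag{4}$$

The last sum is a martingale with bounded increments. Hence $k$ is the optimal average cost from every state.

We compare two parameter values by the pseudometric

$$d(\theta',\theta'')=\sup_{x,a}\max\Big\{|c(x,a,\theta')-c(x,a,\theta'')|,\ \big\|\sqrt{p(\cdot|x,a,\theta')}-\sqrt{p(\cdot|x,a,\theta'')}\big\|_2\Big\}.$$

Note that $d\le2$. By the Cauchy–Schwarz inequality, $|P_{\theta'}u-P_{\theta''}u|\le 2d(\theta',\theta'')\|u\|$.

DEFINITION 2.4. Let $0<\alpha\le1/2$ and $0\le\beta\le1/2$. A sequence $(\theta_n)$ in $T$ has *order* $(\alpha,\beta)$ if there is $\Gamma<\infty$ such that

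$$d(\theta_n,\theta)\le\Gamma n^{-\alpha},\qquad d(\theta_m,\theta_n)\le\Gamma n^{-\alpha}\Big(\frac{m-n}{n}\Big)^{\beta}\qquad(1\le n<m\le 2n).\tag{5}$$

These ranges of $\alpha$ and $\beta$ are kept throughout. We put

$$\gamma=2\alpha+\beta/2-1,$$

so that $\gamma\le1/4$, and $\gamma>0$ means $4\alpha+\beta>2$.

The next condition is not a standing assumption. It describes the usual source of sequences satisfying (5).

ASSUMPTION 2.5 (regular estimators). (a) $T\subset\mathbb R^q$ contains a ball centred at $\theta$ on which $d$ is at most a constant times the Euclidean distance.

(b) There is a function $g(x,a,y,\theta')\in\mathbb R^q$ which, together with its first two derivatives in $\theta'$, is uniformly bounded for $\theta'$ in this ball. For some $\rho>0$, all $(x,a)$ and all $v\in\mathbb R^q$,

$$\sum_y p(y|x,a,\theta)\,g(x,a,y,\theta)=0,\qquad \sum_y p(y|x,a,\theta)\,v\cdot\nabla g(x,a,y,\theta)v\ge\rho|v|^2 .$$

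(c) Almost surely $\hat\theta_n\to\theta$, and $\sum_{t<n}g(X_t,A_t,X_{t+1},\hat\theta_n)=0$ for all large $n$.

Part (a) holds for uniformly Lipschitz costs and smooth transition laws with fixed supports and uniformly bounded Fisher information. Parts (b) and (c) cover consistent maximum likelihood, minimum contrast and moment estimators, when the estimating function is smooth and bounded and every transition is informative. Thus they are a quantitative form of the identifiability under all policies assumed in [1].

LEMMA 2.6. *Under Assumption 2.5, the sequence $(\hat\theta_n)$ almost surely has order $(\alpha,1/2)$ for every $\alpha<1/2$.*

Proof. Put $M_n(\theta')=\sum_{t<n}g(X_t,A_t,X_{t+1},\theta')$. Apply the strong law for martingales to $\nabla M_n(\theta)$ and use the bound on the second derivatives. Almost surely, for large $n$, we get $v\cdot\nabla M_n(\theta')v\ge\rho n|v|^2/2$ on a smaller ball about $\theta$. On that ball, therefore,

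$$|M_n(\theta')-M_n(\theta'')|\ge\rho n|\theta'-\theta''|/2 .$$

By Azuma's inequality and the Borel–Cantelli lemma, $|M_m(\theta)-M_n(\theta)|\le C\sqrt{(m-n)\log m}$ for all large $m$ and all $n<m$. The case $n=0$ gives $|\hat\theta_m-\theta|\le C\sqrt{(\log m)/m}$. For large $n$ and $n<m\le2n$,

$$\tfrac12\rho m|\hat\theta_m-\hat\theta_n|\le|M_m(\hat\theta_n)-M_n(\hat\theta_n)|\le C\sqrt{(m-n)\log m}+C(m-n)|\hat\theta_n-\theta|.$$

The right side is $O(\sqrt{(m-n)\log m})$. This gives (5) for large $n$. Since $d\le2$, the remaining indices are covered by enlarging $\Gamma$. ■

The following form of Jensen's inequality tolerates a change of measure at a price *quadratic* in the Hellinger distance. For a probability vector $p$ on $S$ we write $pu=\sum_y p(y)u(y)$.

LEMMA 2.7. *Let $B>0$, $0<\lambda\le1/(2B)$ and*

$$F(v)=v+\lambda(v+B)^2,\qquad |v|\le B.\tag{6}$$

*If $p,p'$ are probability vectors with $\|\sqrt p-\sqrt{p'}\|_2\le\delta$, and $\|u\|\le B$, then*

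$$F(pu)\le p'F(u)+11\delta^2/\lambda .$$

Proof. The function $F$ is convex, its slope lies in $[1,3]$, and its range has length at most $4B\le2/\lambda$. Let $V$ be the variance of $u$ under $p$, and let $f=F(u)-pF(u)$. Then $pF(u)=F(pu)+\lambda V$, $pf^2\le9V$ and $\|f\|\le2/\lambda$. From

$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$$

we obtain $p'f\ge-6\delta\sqrt V-2\delta^2/\lambda$. Hence

$$p'F(u)-F(pu)\ge\lambda V-6\delta\sqrt V-2\delta^2/\lambda\ge-11\delta^2/\lambda.\qquad■$$

## 3. The recursive NVI adaptive policy

Assumptions 1.1, 2.1 and 2.2 hold in this section. We first run (2) with a fixed sequence $(\theta_n)$ satisfying (5). The letter $C$ denotes constants that depend only on $\Gamma,\alpha,\beta$ and $\|h\|$.

Write $P_n=P_{\theta_n}$, $d_n=d(\theta_n,\theta)$ and $L=1+2\|h\|$, and define

$$r_n(x,a)=k+h(x)-c(x,a,\theta_n)-P_nh(x,a).$$

Then

$$|r_n+\phi|\le Ld_n,\qquad |r_m-r_n|\le L\,d(\theta_m,\theta_n).\tag{7}$$

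In terms of $u_n:=h+nk/2-w_n$, the recursion becomes

$$u_{n+1}=\tfrac12(u_n+z_n),\qquad z_n(x):=\max_{a}\{r_n(x,a)+P_nu_n(x,a)\}.\tag{8}$$

The maximizers in (8) are the minimizers in (2). Since $\min_a\phi(x,a)=0$, (7) gives $\|z_n\|\le\|u_n\|+Ld_n$. Consequently there is a constant $C_0\ge1$ such that, for each $m\ge1$,

$$\|u_i\|,\ \|z_i\|\le B:=C_0m^{1-\alpha}\qquad(0\le i\le4m).\tag{9}$$

In particular $B\ge\sqrt m$. We shall need the following observation: every bound on $u_0,\dots,u_{n+1}$ and $z_0,\dots,z_n$ proved in this section uses (5) only for $\theta_0,\dots,\theta_n$.

Our aim is to show that $\|u_{n+1}-u_n\|\to0$, although $\|u_n\|$ may grow like $n^{1-\alpha}$. We compare the recursion at two different times.

LEMMA 3.1. *Let $1\le s\le m/2$ and $1\le t\le m$. Put $\chi=m^{-\alpha}(s/m)^\beta$, and suppose that $\chi\sqrt t\le1$. Define $F$ by (6), with $B$ from (9) and $\lambda=\chi\sqrt t/(2B)$, and let*

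$$H(i,j)=\sup_x\,[F(u_i(x))-u_j(x)].$$

*Then, for $i,j\in[m,4m]$ with $|i-j|\le2s$,*

$$\sup_x\,[u_i(x)-u_j(x)]\le H(i,j)\le\|u_i-u_j\|+2B\chi\sqrt t,\tag{10}$$

$$F(z_i)-z_j\le H(i,j)+CB\chi/\sqrt t .\tag{11}$$

Proof. Inequality (10) follows from $0\le F(v)-v\le4\lambda B^2$.

Fix $x$, take an action $a$ attaining $z_i(x)$, and evaluate all functions at $x$ or $(x,a)$. With $v=P_iu_i$ we have $z_i=r_i+v$ and $r_i\le Ld_i$. Therefore

$$(z_i+B)^2-(v+B)^2=r_i(z_i+v+2B)\le4BLd_i .$$

Put $\delta=d(\theta_i,\theta_j)$. Lemma 2.7 and (7) give

$$F(z_i)\le r_i+F(v)+4\lambda BLd_i\le r_j+P_jF(u_i)+L\delta+11\delta^2/\lambda+4\lambda BLd_i .$$

Here $r_j+P_jF(u_i)\le r_j+P_ju_j+H(i,j)\le z_j+H(i,j)$. By (5), $\delta\le C\chi$ and $d_i\le CB/m$. The last three terms are thus at most

$$C\big(\chi+B\chi/\sqrt t+B\chi\sqrt t/m\big).$$

Since $\sqrt t\le B$ and $t\le m$, this proves (11). ■

LEMMA 3.2. *For $1\le s\le n$,*

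$$\|u_{n+s}-u_n\|\le Cs^\beta n^{3/2-2\alpha-\beta}\log(2n).$$

Proof. Suppose first that $n\ge4s$, and take $m=t=\lceil n/2\rceil$. We claim that

$$\|u_{n+s}-u_n\|\le\|u_{m+s}-u_m\|+CB\chi\sqrt m .\tag{12}$$

If $\chi\sqrt m>1$, this follows from (9). Otherwise (8), (11) and the convexity of $F$ give

$$H(i+1,j+1)\le H(i,j)+CB\chi/\sqrt m .$$

Iterate this $n-m\le m$ times, starting once from $(m,m+s)$ and once from $(m+s,m)$. Then (10) yields (12).

The last term of (12) is $Cs^\beta m^{3/2-2\alpha-\beta}$, and the exponent of $m$ is nonnegative. After $O(\log n)$ applications of (12) the index is below $4s$. For such an index, (9) bounds the increment by

$$Cs^{1-\alpha}\le Cs^{3/2-2\alpha}\le Cs^\beta n^{3/2-2\alpha-\beta}.\qquad■$$

For $s=1$ this bound does not tend to zero. We use it instead for $s$ close to $\sqrt n$, and pass down to $s=1$ by a coupling.

LEMMA 3.3. *For $n\ge2$, $\ \|u_{n+1}-u_n\|\le Cn^{-\gamma}(\log n)^3$.*

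Proof. Let $G$ be a geometric variable, $P(G=l)=2^{-l}$ for $l\ge1$. With the convention $z_l=u_0$ for $l<0$, equation (8) gives

$$u_i=E\,z_{i-G}.\tag{13}$$

Let the pair $(G,G')$ equal $(1,1)$ with probability $1/3$, and equal each of $(l,l+1)$ and $(l+1,l)$ with probability $2^{-l}/3$, for $l\ge1$. Both marginals are geometric, and $G-G'$ is uniform on $\{-1,0,1\}$.

By (9) we may suppose that $n$ is large. Put $m=\lfloor n/2\rfloor$ and $\ell=n/(2\log n)$. Let $\bar\nu$ be the largest integer with $2^{\bar\nu}\le\sqrt n/(\log n)^2$. For $0\le\nu\le\bar\nu$ define

$$\omega_\nu=\max\{\|u_i-u_j\|:\ |i-j|=2^\nu,\ \ n-\nu\ell\le i,j\le n+1\}.$$

Since $\bar\nu\le\log n$, all these indices lie in $[m,4m]$. We claim that, for $\nu<\bar\nu$, $s=2^\nu$ and $\chi=m^{-\alpha}(s/m)^\beta$,

$$\omega_\nu\le\tfrac12\omega_{\nu+1}+CBs\chi .\tag{14}$$

This follows from (9) if $s\chi>1$. Otherwise we use Lemma 3.1 with $t=s^2$.

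Start a random walk on pairs of integers at a pair $(i,j)$ occurring in $\omega_\nu$, and subtract an independent copy of $(G,G')$ at each step. Let $\tau$ be the first time at which the distance between the coordinates is $0$ or $2s$. The distance is a lazy simple random walk started at $s$. Hence $E\tau=3s^2/2$, and each endpoint has probability $1/2$.

Call a pair *outside* if one of its coordinates is less than $n-(\nu+1)\ell$, and let $\tau'$ be the first time the walk is outside. By Markov's inequality and the Markov property,

$$P(\tau>\ell/4)\le2^{-\lfloor\ell/(12s^2)\rfloor},\qquad\text{where }\ \ell/s^2\ge\tfrac12(\log n)^3 .$$

In one step each coordinate decreases by at most $G+1$, which has mean $3$. By Chernoff's bound, $P(\tau'\le\ell/4)$ is exponentially small in $\ell$. Thus $P(\tau'\le\tau)\le n^{-3}$.

Let $\tilde H=4B$ at outside pairs and $\tilde H=H$ at the other pairs reached by the walk. Note that $F(v)-v'\le4B$ whenever $|v|,|v'|\le B$. At any pair $(i',j')$ visited before $\min(\tau,\tau')$, formula (13), Jensen's inequality and (11) give

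$$H(i',j')\le\sup_xE\,[F(z_{i'-G}(x))-z_{j'-G'}(x)]\le E\,\tilde H(i'-G,j'-G')+CB\chi/s .$$

Optional stopping at $\min(\tau,\tau')$, together with (10), now yields

$$\sup_x[u_i(x)-u_j(x)]\le2Bs\chi+\tfrac12\omega_{\nu+1}+4Bn^{-3}+(CB\chi/s)E\tau .$$

The same holds with $i$ and $j$ exchanged. Since $\chi\ge1/m$, we have proved (14).

Multiply (14) by $2^{-\nu}$ and sum over $\nu$. For $s\le\sqrt n$ we have $B\chi\le Cn^{-\gamma}$, so

$$\|u_{n+1}-u_n\|=\omega_0\le2^{-\bar\nu}\omega_{\bar\nu}+Cn^{-\gamma}\log n .$$

By Lemma 3.2, the first term is at most

$$C\,2^{\bar\nu(\beta-1)}n^{3/2-2\alpha-\beta}\log n\le Cn^{-\gamma}(\log n)^3.\qquad■$$

DEFINITION 3.4. A *recursive NVI policy* $\hat D$ chooses at stage $n$ an action that attains the minimum in $Q_{\hat\theta_n}w_n(X_n)$, where $w_n$ is given by (2). Ties may be broken in any measurable way.

THEOREM 3.5. *Let Assumptions 1.1, 2.1 and 2.2 hold. Suppose that under $\hat D$, from each initial state, the estimates almost surely have order $(\alpha,\beta)$, where $4\alpha+\beta>2$. The constant $\Gamma$ may be random. Then*

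$$|R_n|=O\big(n^{1-\gamma}(\log n)^5\big)\quad\text{almost surely},$$

*and $\hat D$ is average-cost optimal.*

Proof. Fix an integer $\Gamma$. Let $\zeta$ be the first $n$ for which $\hat\theta_0,\dots,\hat\theta_n$ violate (5) with this constant. This is a stopping time. On $\{n<\zeta\}$ the preceding bounds hold for $u_0,\dots,u_{n+1}$, all of which are determined by $I_n$.

Let $m\ge2$ and $m\le n<\min(2m,\zeta)$. Take $B$ from (9), and $F$ from (6) with $\lambda=1/(2B)$. Put

$$\epsilon_n=\|u_{n+1}-u_n\|,\qquad\phi_n=\phi(X_n,A_n),\qquad v=P_nu_n(X_n,A_n).$$

The action $A_n$ attains $z_n(X_n)$, and $\|z_n-u_n\|=2\epsilon_n$. Hence, by (7),

$$v-u_n(X_n)\ge\phi_n-2\epsilon_n-Ld_n .$$

Since $\phi_n\ge0$ and the slope of $F$ lies in $[1,3]$,

$$F(v)-F(u_n(X_n))\ge\phi_n-6\epsilon_n-3Ld_n .$$

Lemma 2.7 takes us from the estimated transition law to the true one:

$$E[F(u_{n+1}(X_{n+1}))\,|\,I_n]\ge F(v)-22Bd_n^2-3\epsilon_n .$$

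Combining the last two inequalities,

$$\phi_n\le E[F(u_{n+1}(X_{n+1}))-F(u_n(X_n))\,|\,I_n]+9\epsilon_n+3Ld_n+22Bd_n^2 .$$

Multiply by the indicator of $\{n<\zeta\}$, sum over $m\le n<2m$, and take expectations. The terms in $F$ telescope to at most $4B$. By Lemma 3.3,

$$E\sum_{m\le n<\min(2m,\zeta)}\phi_n\le C\big[m^{1-\alpha}+m^{1-\gamma}(\log m)^3+m^{2-3\alpha}\big]\le Cm^{1-\gamma}(\log m)^3 .$$

The last step uses $\gamma\le\alpha$ and $\gamma\le3\alpha-1$. The latter holds because $\gamma>0$ forces $\alpha>3/8>\beta/2$.

Apply Markov's inequality and the Borel–Cantelli lemma along $m=2,4,8,\dots$. Almost surely on $\{\zeta=\infty\}$,

$$\sum_{t<n}\phi_t=O\big(n^{1-\gamma}(\log n)^5\big).$$

The union of the events $\{\zeta=\infty\}$ over all integers $\Gamma$ has probability one. The martingale in (4) is almost surely $O(\sqrt{n\log n})$, so the bound on $R_n$ follows. Finally, bounded convergence gives $J(\hat D,\theta,x)=k$. ■

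COROLLARY 3.6. *Under the assumptions of Theorem 3.5, almost surely*

$$\sup_x\big|2[w_{n+1}(x)-w_n(x)]-k\big|=O\big(n^{-\gamma}(\log n)^3\big).$$

Proof. The left side equals $2\|u_{n+1}-u_n\|$. Apply Lemma 3.3 to each sample path. ■

COROLLARY 3.7. *Let Assumptions 1.1, 2.1 and 2.2 hold, and let Assumption 2.5 hold under $\hat D$ from each initial state. Then $\hat D$ is average-cost optimal, and $|R_n|=O(n^{3/4+\eta})$ almost surely for every $\eta>0$.*

Proof. Use Lemma 2.6 and Theorem 3.5 with $\beta=1/2$ and $\alpha$ close to $1/2$. ■

## 4. Sharpness of the exponents

THEOREM 4.1. *Each of the following occurs in a model with at most two actions per state that satisfies Assumptions 1.1, 2.1 and 2.2, from a suitable initial state and however ties are broken.*

*(a) Given $(\alpha,\beta)$ with $\gamma\ge0$, there are a deterministic sequence of order $(\alpha,\beta)$ and a constant $b>0$ for which $\hat D$ has loss $R_n\ge bn^{1-\gamma}$ for all large $n$.*

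*(b) The parameter is the mean of an observed coin, the estimator is the truncated sample mean, and Assumption 2.5 holds. For some $b>0$, with probability at least $1/2$, $\hat D$ has loss $R_n\ge bn^{3/4}/\log n$ for all large $n$.*

Proof. In both models the controller keeps paying for an option that looks valuable one stage ahead and is valued at zero when it arrives. The true parameter is $0$, and $b$ denotes positive constants.

*The common construction.* The system starts on a main line $x_0,x_1,\dots$. At $x_t$ the action *go on* leads to $x_{t+1}$ at a cost $\kappa_t\in[0,1]$ that does not depend on the parameter. For $t<t_0$ this is the only action, and $\kappa_t=0$. For $t\ge t_0$ there is also a free action *leave*, which leads to the entrance $e_t$ of a side chain. Side chains are closed, have one action per state, and have zero costs at parameter $0$. Thus $k=0$, $h=0$ solves (3).

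Put $w_s=0$ for $s<0$. Expanding (2) as in (13), and using the action *leave* at $x_{t+1}$, we get for $t\ge t_0$

$$w_t(x_{t+1})\le E\,w_{t-G}(e_{t+1})=:-\Delta_t .$$

We shall arrange that $w_t(e_t)=0$, and we set $\kappa_t=\min(1,\Delta_t^+/2)$ for $t\ge t_0$. This is not circular, because the values in a side chain do not depend on the $\kappa_t$ or on $t_0$. If $\Delta_t>0$ for all $t\ge t_0$, then *go on* is always the unique minimizer, and

$$R_n=\sum_{t_0\le t<n}\min(1,\Delta_t/2).\tag{15}$$

Fix $t$. The side chain with entrance $e=e_{t+1}$ will depend on coefficients $\mu,\sigma_1,\sigma_2,\dots\in[-1,1]$, with $\sigma_j=0$ for $j>t/8$. Let $N_j$ be a sum of $j$ independent copies of $G$. Below, $E$ acts only on these geometric variables. In each example we shall have

$$w_s(e)=\mu W_s+\sum_j\sigma_jE f_{s-N_j}\quad(s\le t+1),\qquad \sum_{j\le t/8}|Ef_{t+1-N_j}|\le W_{t+1},\tag{16}$$

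where $W$ is nondecreasing, $|f_l|\le1$ for $l\le t$, and $f_l=W_l=0$ for $l\le0$.

Put $\Phi_j=\frac12Ef_{t-N_{j-1}}+Ef_{t-N_j}$. The variable $G-1$ is zero with probability $1/2$ and is otherwise distributed as $G$. Therefore

$$Ef_{t+1-N_j}-Ef_{t-N_{j+1}}=\Phi_j-\Phi_{j+1}.$$

For $j\le t/8$ let $\sigma_j$ be the sign of this difference. By (16) we can then choose $\mu$ so that $w_{t+1}(e)=0$. It follows that

$$\Delta_t=w_{t+1}(e)-Ew_{t-G}(e)\ge\sum_{j\le t/8}|\Phi_j-\Phi_{j+1}|-(W_{t+1}-EW_{t-G}).\tag{17}$$

We also note that, for large $t$, $1\le j\le t/8$ and $N\in\{N_{j-1},N_j\}$,

$$E|N-2j|\le\sqrt t,\qquad P(N>t/2)\le e^{-bt}.\tag{18}$$

Let $\psi$ denote truncation to $[-1/2,1/2]$.

*Proof of (a).* Take $T=[-1/2,1/2]^2$, with points $(\theta',\theta'')$. Let $\theta_0=0$ and, for $l\ge1$,

$$\theta'_l=\tfrac12l^{-\alpha},\qquad\theta''_l=\tfrac14l^{-\alpha-\beta/2}\cos(\varepsilon\sqrt l),$$

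where $\varepsilon>0$ is chosen below.

The side chain has positions $1,\dots,t$, each with cost $\mu\theta'$, and two absorbing states with costs $(\mu\pm1)\theta'$. Position $1$ is the entrance. From position $j$ the chain is absorbed with probability $1/(t-j+1)$, and otherwise moves to $j+1$. Given absorption, the two states have probabilities

$$\tfrac12\big(1\pm\sigma_j\psi(\sqrt t\,\theta'')\big).$$

Where $\sigma_j\ne0$, the absorption probability is at most $2/t$. Hence $d$ is at most a constant times the Euclidean distance, uniformly over all side chains. For $n<m\le2n$ we have $|\theta'_m-\theta'_n|\le Cn^{-\alpha}(m-n)/n$ and

$$|\theta''_m-\theta''_n|\le Cn^{-\alpha-\beta/2}\min\Big(1,\frac{m-n}{\sqrt n}\Big)\le Cn^{-\alpha}\Big(\frac{m-n}{n}\Big)^\beta .$$

So the sequence has order $(\alpha,\beta)$.

Put $W_s=\frac12\sum_{l<s}\theta'_l$. The cost $\mu\theta'$, common to all states of the chain, contributes $\mu W_s$ to every value. The remaining values of the absorbing states are $\pm W_s$. Absorption occurs from each position with overall probability $1/t$. Thus (16) holds with

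$$f_l=\psi(\sqrt t\,\theta''_l)\,W_l/t .$$

Since $\alpha+\beta/2=1+\gamma-\alpha\ge1/2$, the truncation is inactive for $t/2\le l\le t$. In that range $f_l=a_l\cos(\varepsilon\sqrt l)$, where $a_lt^{\gamma+1/2}$ lies between two positive constants independent of $t$ and $\varepsilon$. By (18),

$$E\Big[\big|\cos(\varepsilon\sqrt{t-N})-\cos(\varepsilon\sqrt{t-2j})\big|\,;\ N\le t/2\Big]\le\varepsilon .$$

Fix $\varepsilon$ small enough. Then, for large $t$, we have $\Phi_j\ge bt^{-\gamma-1/2}$ whenever $\cos(\varepsilon\sqrt{t-2j})\ge1/2$, and $\Phi_j\le-bt^{-\gamma-1/2}$ whenever this cosine is at most $-1/2$.

As $j$ runs from $1$ to $t/8$, the number $\sqrt{t-2j}$ crosses an interval of length at least $\sqrt t/8$ in steps of size $O(t^{-1/2})$. The two cases therefore alternate at least $b\sqrt t$ times, and the sum in (17) is at least $bt^{-\gamma}$. The subtracted term is $O(t^{-\alpha})$, and $\alpha>\gamma$. Hence $\Delta_t\ge bt^{-\gamma}$ for $t\ge t_0$, if $t_0$ is large. Now (15) proves (a).

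*Proof of (b).* Take $T=[-1/2,1/2]$. At each transition an independent coin $\xi_n=\pm1$, whose mean is the parameter, is tossed and appended to a record carried by the state. The state space remains denumerable. Put $Z_n=\xi_1+\dots+\xi_n$, $\hat\theta_n=\psi(Z_n/n)$ and $\hat\theta_0=0$.

The side chain is now an infinite line. At parameter $\vartheta$, its $j$-th position costs $\sigma_j\vartheta+\mu|\vartheta|$. Each positive integer belongs to $\{N_1,N_2,\dots\}$ with probability $1/2$, so (16) holds with

$$f_l=\hat\theta_l,\qquad W_s=\tfrac12\sum_{l<s}|\hat\theta_l| .$$

The coefficients of the chain at $e_{t+1}$, and the cost $\kappa_t$, depend only on $\xi_1,\dots,\xi_t$. They are therefore fixed functions of the state, and both successors of $x_t$ offer the same side chain. Values in that chain do not depend on the later part of the record. The common construction thus applies on every sample path. Assumption 2.5 holds with $g=\vartheta-\xi$.

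By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely, for large $t$, $|Z_m-Z_n|\le\sqrt{8(m-n)\log t}$ whenever $0\le n<m\le t$. For $t/2\le n<m\le t$ we then have $|\hat\theta_n|=O(\sqrt{(\log t)/t})$ and

$$\hat\theta_m-\hat\theta_n=\frac{Z_m-Z_n}{m}-\frac{m-n}{m}\hat\theta_n=O\Big(\frac{\sqrt{(m-n)\log t}}{t}\Big).\tag{19}$$

Together with (18), this gives

$$\Phi_j=\tfrac32\hat\theta_{t-2j}+O\big(t^{-3/4}\sqrt{\log t}\big)\qquad(1\le j\le t/8).\tag{20}$$

Let $\ell=\lceil\sqrt t(\log t)^2\rceil$, and let $j$ run through the positive multiples of $\ell$ up to $t/8$. The successive increments of $Z_{t-2j}$ are independent sums of $2\ell$ coins. By the central limit theorem, each has absolute value at least $\sqrt\ell$ with probability at least $1/3$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely at least a quarter of them do so, for all large $t$.

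For each such increment, (19) and (20) give $|\Phi_{j+\ell}-\Phi_j|\ge\sqrt\ell/t$, because the error terms are $o(\sqrt\ell/t)$. The sum in (17) is therefore at least $b/\sqrt\ell$, while the subtracted term is $O(\sqrt{(\log t)/t})$. So, almost surely, $\Delta_t\ge bt^{-1/4}/\log t$ for all large $t$. Choose $t_0$ so that this holds for all $t\ge t_0$ with probability at least $1/2$, and apply (15). ■

COROLLARY 4.2. *Consider the models satisfying Assumptions 1.1, 2.1 and 2.2.*

*(a) For $0<\alpha\le1/2$ and $0\le\beta\le1/2$, the policy $\hat D$ is optimal in all these models, for all estimates of order $(\alpha,\beta)$, if and only if $4\alpha+\beta>2$.*

*(b) An almost sure error bound $d(\hat\theta_n,\theta)=O(n^{-r})$ alone guarantees optimality in all these models if and only if $r>1/2$.*

Proof. Sufficiency in (a) is Theorem 3.5. If $4\alpha+\beta\le2$, apply Theorem 4.1(a) with $(2-\beta)/4\ge\alpha$ in place of $\alpha$. The loss is then linear. The case $(1/2,0)$ also gives necessity in (b). If $r>1/2$, the triangle inequality shows that the estimates have order $(1/2,\beta)$ with $\beta=\min(r-1/2,1/2)>0$. ■

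Thus the statistical rate $n^{-1/2}$ is not enough by itself. Regular estimators succeed because they also move slowly.

## 5. Related results and conclusions

We compare $\hat D$ with two policies that use only the latest estimate. The naive feedback controller (NFC) solves the optimality equation for $\hat\theta_n$ and takes a minimizing action. The policy of [1] takes the first action of an optimal $(n+1)$-stage plan, computed with $\hat\theta_n$ held fixed. Neither can dispense with the scrambling condition, even for a sample mean.

PROPOSITION 5.1. *There is a model satisfying Assumptions 1.1, 2.1 and 2.5 with the following properties. For every parameter, (3) has a solution with $k=0$ and $0\le h\le1$. The estimator is strongly consistent for every parameter and every policy. At parameter $0$, the policy $\hat D$ is optimal, while the NFC based on these solutions and the policy of [1] have average cost at least $1/8$ from some initial state.*

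Proof. Use the coin, the estimator and the main line of Theorem 4.1(b). Before $t_0$ the system goes on at no cost. At $x_t$, $t\ge t_0$, there are three actions.

- *Go on* costs $1/4$ and leads to $x_{t+1}$.
- *Quit* costs $1$ and leads to a closed set of states with zero cost.
- *Leave* is free and leads to a corridor of $t$ positions that ends in the same closed set. At parameter $\vartheta$, passing each position costs $|\vartheta-\hat\theta_{t-1}|$. One may instead quit from any position at cost $1$.

The minimal expected total cost lies in $[0,1]$ and solves (3) with $k=0$. Corollary 3.7 shows that $\hat D$ is optimal at parameter $0$.

Choose $t_0$ so that, with probability at least $1/2$, $|Z_n/n|\le1/2$ for all $n\ge t_0-1$. On this event, for $t\ge t_0$,

$$|\hat\theta_t-\hat\theta_{t-1}|=|\xi_t-\hat\theta_{t-1}|/t\ge1/(2t).$$

Both of the other policies evaluate actions with $\vartheta=\hat\theta_t$. They price *leave* at $1/2$ or more and *quit* at $1$. They price *go on* at $1/4$, because the next corridor is free when $\vartheta=\hat\theta_t$. Hence they go on forever and pay $1/4$ per stage. ■

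The averaging in (2) cannot be omitted either, even when the parameter is known. In the common construction of section 4, take $t_0=3$ and $\kappa_t=1/2$ for $t\ge t_0$. Let the side chain at $e_{t+1}$ instead be a line with cost $-1$ at position $t-1$, cost $+1$ at position $t$, and no other cost. Equation (3) still has a bounded solution with $k=0$. The iteration $w_{n+1}=Q_\theta w_n$ gives $w_t(e_t)=0$ and $w_t(x_{t+1})\le w_{t-1}(e_{t+1})=-1$. Its policy therefore pays $1/2$ forever.

For a fixed parameter, (2) is a Krasnosel'skii–Mann iteration. The $O(n^{-1/2})$ bound on its increments is due to Baillon and Bruck [3], and Lee and Ryu [14] give rates of this kind for finite average-cost models. The idea of following a pair of indices along a random walk, used in Lemma 3.3, comes from Cominetti, Soto and Vaisman [7]. Bravo, Cominetti and Pavez-Signé [4] extended it to errors that are small in norm. Their bounds do not give Theorem 3.5, because the available estimate for $\|Q_{\theta_n}w_n-Q_\theta w_n\|$ is $O(n^{1-2\alpha})$, which does not tend to zero. The new step is to carry the convex function (6) through the coupling, so that a change of parameter is charged against the variance of the iterates. This is related to the total variance argument of Azar, Munos and Kappen [2] for discounted models.

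The substitution of estimated models has also been studied by Kara, Raginsky and Yüksel [12], who allow weaker modes of convergence under ergodicity or other regularity conditions. Zurek and Chen [18] obtain sample complexity bounds for finite weakly communicating models. Both works evaluate a policy computed from one estimated model, rather than one that changes with the estimate at every stage.

In summary, a bounded solution of the optimality equation can replace ergodicity for the averaged NVI policy, provided the estimates have order $(\alpha,\beta)$ with $4\alpha+\beta>2$. This inequality cannot be weakened, and regular estimators satisfy it. The results have two limits. Like [1], they take identifiability as given and do not address exploration. Also, the exponent $3/4$ is exact for this particular policy; we do not claim that it is the best possible among all adaptive policies.

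## References

[1] ACOSTA-ABREU R. S., HERNÁNDEZ-LERMA O. Iterative adaptive control of denumerable state average-cost Markov systems. *Control Cybernet.* **14** (1985), 313–322.

[2] AZAR M. G., MUNOS R., KAPPEN H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* **91** (2013), 325–349.

[3] BAILLON J.-B., BRUCK R. E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. New York, Dekker, 1996, 51–81.

[4] BRAVO M., COMINETTI R., PAVEZ-SIGNÉ M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* **175** (2019), 241–262.

[5] CAVAZOS-CADENA R. Adaptive control of average Markov decision chains under the Lyapunov stability condition. *Math. Methods Oper. Res.* **54** (2001), 63–99.

[6] CAVAZOS-CADENA R., HERNÁNDEZ-LERMA O. Recursive adaptive control of Markov decision processes with the average reward criterion. *Appl. Math. Optim.* **23** (1991), 193–207.

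[7] COMINETTI R., SOTO J. A., VAISMAN J. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* **199** (2014), 757–772.

[8] FEDERGRUEN A., SCHWEITZER P. J. Nonstationary Markov decision problems with converging parameters. *J. Optim. Theory Appl.* **34** (1981), 207–241.

[9] FEDERGRUEN A., TIJMS H. C. The optimality equation in average cost denumerable state semi-Markov decision problems, recurrency conditions and algorithms. *J. Appl. Probab.* **15** (1978), 356–373.

[10] HERNÁNDEZ-LERMA O. Approximation and adaptive control of Markov processes: average reward criterion. *Kybernetika* **23** (1987), 265–288.

[11] HERNÁNDEZ-LERMA O. Adaptive Markov Control Processes. New York, Springer-Verlag, 1989.

[12] KARA A. D., RAGINSKY M., YÜKSEL S. Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control. arXiv:2003.05769 (2020).

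[13] KURANO M. Discrete-time Markovian decision processes with an unknown parameter: average return criterion. *J. Oper. Res. Soc. Japan* **15** (1972), 67–76.

[14] LEE J., RYU E. K. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. Proc. International Conference on Learning Representations, 2025.

[15] MANDL P. Estimation and control in Markov chains. *Adv. Appl. Prob.* **6** (1974), 40–60.

[16] SCHÄL M. Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete* **32** (1975), 179–196.

[17] SCHWEITZER P. J. Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.* **34** (1971), 495–501.

[18] ZUREK M., CHEN Y. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616 (2024).
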